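\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage[square,authoryear,comma]{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}

\title{When Is Kernel Ridge Regression a Posterior Mean? Gaussian Characterizations and the Bayesian Interpretation of Conditional Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Is Kernel Ridge Regression a Posterior Mean?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Conditional mean embeddings estimate conditional distributions by kernel ridge regression, without a prior or a likelihood. We determine all priors over conditional distributions of a real target whose posterior mean is kernel ridge regression for every design. The ridge is fixed and positive, and the kernel has rank at least two and does not split into uncorrelated blocks. Assuming only finite first moments, the noise must be Gaussian and the regression function must be a Gaussian process, up to one shared random scale. We also prove a converse to the Bayesian representer theorem, for every continuous strictly positive definite kernel on a connected open subset of $\R^d$, $d\ge2$. If the posterior mean of a square integrable regression function is always a kernel expansion at the inputs, with any coefficients, then that function is a scale mixture of Gaussian processes. For categorical targets, we show that no rule for learning the length scales and regularization of a Gaussian kernel gives, for all designs, the posterior mean of a nondegenerate prior.
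\end{abstract}

\section{Introduction}

Conditional mean embeddings (CMEs) represent the law of a target given an input as a point in a reproducing kernel Hilbert space (RKHS), and estimate that point by kernel ridge regression (KRR) \citep{song,grunewalder}. They apply to arbitrary target spaces and are available in closed form.

They come with no probability model, however, and hence with no marginal likelihood for choosing hyperparameters. \citet{hsu} replaced the missing marginal likelihood by an objective built from a Rademacher complexity bound. They closed by asking which prior, if any, would give their framework a Bayesian interpretation.

For real targets one interpretation is classical: KRR is the posterior mean of a Gaussian process (GP) observed with Gaussian noise \citep{kimeldorf}. There is reason to hope for others. When the inputs play no role, the posterior means of conjugate exponential families and of Dirichlet processes are also instances of KRR. A kernel version of these models would give closed form Bayesian prediction for classes, counts and whole distributions.

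Which priors over conditional distributions have a kernel estimator as their posterior mean? We study this question without fixing a likelihood, and prove three results. (1) For a connected kernel of rank at least two, a fixed positive ridge and integrable real targets, KRR is the posterior mean for all designs only under the GP model with a random overall scale. (2) For a continuous strictly positive definite kernel on a connected open set of dimension at least two, the representer form of the posterior mean for all designs already forces a square integrable regression function to be a GP scale mixture. (3) For categorical targets and Gaussian kernels on an open set, no choice of hyperparameters as a function of the data makes the CME the posterior mean of a nondegenerate prior for all designs. This answers the question of Hsu et al.\ negatively for these kernels, when a Bayesian interpretation is taken to mean a posterior mean under a model of the labels.

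\section{Background and Related Work}

\subsection{Conditional Mean Embeddings}

Let $k$ be a positive semidefinite kernel on a set $\X$. A \emph{design} is a finite, possibly empty, sequence $x_1,\dots,x_n\in\X$, with repetitions allowed. Write $K=(k(x_i,x_j))_{ij}$ and $\bk(z)=(k(x_i,z))_i$. For real labels $\mathbf y$, KRR with ridge $\sigma^2>0$ is
\begin{equation}\label{eq:krr}
\hat f(z)=\bk(z)^T(K+\sigma^2I)^{-1}\mathbf y .
\end{equation}
The empirical CME estimates $\E[g(Y)\mid X=z]$ by applying \eqref{eq:krr} to the labels $g(y_i)$, with $\sigma^2=n\lambda$. Taking class indicators for $g$ gives the multiclass conditional embedding (MCE) of \citet{hsu}. Bayesian treatments of embeddings use GP priors together with Gaussian working likelihoods for the features \citep{flaxman,chau}. We require instead that the labels be drawn from the conditional distribution being estimated.

\subsection{Linear Posterior Means}

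\citet{diaconis} showed that conjugate priors have linear posterior means, and proved converses within a given exponential family. The Dirichlet process has the same property \citep{ferguson}, and Johnson's sufficientness postulate characterizes Dirichlet priors through their predictions \citep{zabell}. See \citet{fortini} for a survey of predictive characterizations, and \citet{astfalck} for the role of posterior linearity in Bayes linear inference.

The closest result we know that involves covariates is due to \citet{goel}. They derive normality from a linear posterior mean in linear regression with additive errors independent of the coefficients. Rigidity results for other specified models include the description of admissible linear estimators of Poisson means \citep{brown} and of marginally invariant distance dependent Chinese restaurant processes \citep{blei}. Each of these starts from a particular sampling structure. Here the shape of the noise may be unknown, may vary with the input, and may depend on the regression function in any way.

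\subsection{Processes with Linear Regressions}

Spherically invariant processes are characterized by the linearity of regressions between arbitrary \emph{linear combinations} of their values \citep{vershik,hardin}. A learner conditions only on point values. Linearity of those regressions is a weaker property, which integrable L\'evy processes also have \citep{mansuy}. The characterizations from point values that we know add an assumption on conditional variances \citep{plucinska,bryc,szablowski}. Theorem~\ref{thm:representer} needs no such assumption.

\section{Priors for Kernel Ridge Regression}

In this section the kernel and the ridge are fixed. A \emph{model} is a family $(P_x)_{x\in\X}$ of random probability measures on the target space, defined on one probability space. Its law is the prior. Given the family, the labels $Y_i\sim P_{x_i}$ of a design are independent. We write $P_x(g)=\int g\,dP_x$.

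A model with real targets is \emph{integrable} if $\E P_x(|y|)<\infty$ for every $x$. Its regression function is $f(x)=P_x(y)$, and its \emph{posterior mean} is $\E[f(z)\mid Y_1,\dots,Y_n]$. Identities for posterior means are understood to hold almost surely for each $z$. Point masses count as Gaussian laws of variance zero.

Call $k$ \emph{connected} if the graph on $\X$ joining $x$ and $x'$ when $k(x,x')\neq0$ is connected. Its \emph{rank} is the dimension of its RKHS. Gaussian and Mat\'ern kernels on any set of two or more points are connected and have rank at least two.

\begin{theorem}[Characterization of Ridge Priors]\label{thm:main}
Let $k$ be connected of rank at least two, and let $\sigma^2>0$. An integrable model has posterior mean \eqref{eq:krr} for every design if and only if there is a random variable $V\ge0$ with $\E\sqrt V<\infty$ such that
\begin{equation}\label{eq:gp}
f\mid V\sim\mathrm{GP}(0,Vk),\qquad P_x=\mathcal N(f(x),\sigma^2V)\quad\text{a.s.\ for each }x\in\X .
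\end{equation}
\end{theorem}

All proofs are in the appendix. The hypothesis concerns point predictions only, yet it determines the marginal likelihood up to the law of $V$. If $V>0$, the negative log marginal likelihood must be
\[
\tfrac12\log\det(K+\sigma^2I)+\phi_n\big(\mathbf y^T(K+\sigma^2I)^{-1}\mathbf y\big),
\]
where $\phi_n(r)=-\log\E[(2\pi V)^{-n/2}e^{-r/(2V)}]$. When second moments are finite, the ridge form need not be assumed.

\begin{corollary}[Affine Posterior Means]\label{cor:affine}
Suppose that the labels have finite second moments, that $s^2(x):=\E\operatorname{Var}(P_x)>0$ for all $x$, and that the covariance kernel of $f$ is connected of rank at least two. Suppose that, for every design, the posterior mean is an affine function of the labels. Then the standardized labels $(Y-\E f(x))/s(x)$ follow \eqref{eq:gp} with $\sigma^2=1$ and $k(x,x')=\operatorname{Cov}(f(x),f(x'))/(s(x)s(x'))$.
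\end{corollary}

The RKHS of a bounded output kernel contains only bounded functions. The next result therefore rules out a prior for the CME even if we consider a single test function and allow an arbitrary prior mean.

\begin{corollary}[Bounded Test Functions]\label{cor:cme}
Let $k$ and $\sigma^2$ be as in Theorem~\ref{thm:main}. Let $g$ be a bounded measurable function on an arbitrary target space, and let $g_0:\X\to\R$. Suppose that for every design
\[
\E[P_z(g)\mid Y_1,\dots,Y_n]=g_0(z)+\bk(z)^T(K+\sigma^2I)^{-1}\big(g(Y_i)-g_0(x_i)\big)_{i=1}^n .
\]
Then a label $Y$ at any input $x$ satisfies $g(Y)=g_0(x)$ almost surely.
\end{corollary}

The proof of Theorem~\ref{thm:main} first describes what can happen at one input, where there are many more solutions. For a measure $\nu$ on $\R$, put $\Psi_\nu(t)=\log\int e^{ty}\nu(dy)$ and $I_\nu=\{t:\Psi_\nu(t)<\infty\}$.

\begin{theorem}[Ridge Priors at a Single Input]\label{thm:single}
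Let $\X$ be one point and $\sigma^2>0$. An integrable model has posterior mean $\sum_iY_i/(n+\sigma^2)$ for every $n$ if and only if it is a mixture of the model $P=\delta_0$ and of conjugate models
\[
P(dy)=e^{\vartheta y-\Psi_\nu(\vartheta)}\nu(dy),\qquad \vartheta\text{ has density proportional to }e^{-\sigma^2\Psi_\nu}\text{ on }I_\nu ,
\]
in which $\nu$ is not concentrated at a point and $I_\nu$ is a nonempty open interval.
\end{theorem}

Thus the exponential family, which \citet{diaconis} assume, is itself a consequence of the prediction rule. At two correlated inputs, each conditional distribution is conjugate given the other. We show that these two conditional priors are compatible only if both families have the same constant variance, which makes them Gaussian.

\section{Priors for Learned Hyperparameters}

In this section the estimator may be nonlinear in the labels. When the ridge is learned from data, \eqref{eq:krr} retains its representer form $\sum_i\alpha_ik(x_i,\cdot)$. Posterior means under GP priors have this form for any likelihood that depends on $f$ only at the inputs \citep{csato}. We prove a converse.

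Let $k$ be strictly positive definite. For a finite set $S\subset\X$, with $K$ and $\bk$ formed on $S$, put $k_S(z,w)=k(z,w)-\bk(z)^TK^{-1}\bk(w)$. Call $k$ \emph{strongly connected} if $k_S$ is connected on $\X\setminus S$ for every finite $S$, including $S=\emptyset$.

Every continuous strictly positive definite kernel on a connected open set $\X\subseteq\R^d$, $d\ge2$, is strongly connected. Indeed, $k_S(z,z)>0$ off $S$, so the components of the graph are open subsets of the connected space $\X\setminus S$. Gaussian kernels are strongly connected on any nonempty open set in any dimension. For them $k_S(z,\cdot)$ is analytic and nonzero almost everywhere, so any two points have a common neighbour.

\begin{theorem}[Converse Representer Theorem]\label{thm:representer}
Let $k$ be a continuous, strictly positive definite, strongly connected kernel on a nonempty metric space without isolated points. Consider an integrable model with $\E f(x)^2<\infty$ for all $x$. Suppose that for every design there are measurable functions $\alpha_i$ of the labels such that the posterior mean is $\sum_i\alpha_ik(x_i,\cdot)$. Then $f$ has the finite dimensional distributions of $\sqrt V\,G$, where $G\sim\mathrm{GP}(0,k)$ and $V\ge0$ is independent of $G$.

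In particular, for such a kernel a square integrable process $f$ satisfies
\begin{equation}\label{eq:kriging}
\E[f(z)\mid f(S)]=\bk(z)^TK^{-1}f(S)\qquad\text{for all finite $S$ and all $z$}
\end{equation}
if and only if it is a scale mixture of this form.
\end{theorem}

The second statement concerns kriging without noise. For a random field in the plane with a continuous strictly positive definite covariance, the best linear predictor is the best predictor for all designs only if the centered field is a GP with a random scale. No differentiability of the covariance is needed.

We now let the kernel be learned as well. Consider $k_\theta(x,z)=\exp(-(x-z)^T\theta(x-z))$, where $\theta$ ranges over symmetric positive definite matrices. This includes the isotropic and anisotropic Gaussian kernels of \citet{hsu}, whose sensitivity can be absorbed into the coefficients.

\begin{theorem}[Learned Gaussian Kernels]\label{thm:learned}
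Let the target space be finite, let $\X\subseteq\R^d$ be nonempty and open, and fix a class $c$ and a function $g_0:\X\to\R$. Suppose that for every design and every labelling of positive probability there are $\theta$ and $\alpha_1,\dots,\alpha_n$, depending on the data in any way, such that
\[
\E[P_z(\{c\})\mid Y_1,\dots,Y_n]=g_0(z)+\sum_{i=1}^n\alpha_ik_\theta(x_i,z)\qquad\text{for all }z\in\X .
\]
Then $P_z(\{c\})=g_0(z)$ almost surely for every $z$.
\end{theorem}

Hence the only such posterior mean is one that ignores the data. This holds whether the hyperparameters come from a complexity bound, from cross validation or from a Gaussian marginal likelihood.

\subsection{Extensions}

\paragraph{A Single Sample Size.}
Theorem~\ref{thm:main} uses the same ridge at all sample sizes. With more moments, one sample size is enough to force Gaussian noise, so the schedule of $\lambda$ is irrelevant. Call $x$ and $x'$ \emph{linked} if $0<k(x,x')^2<k(x,x)k(x',x')$.

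\begin{theorem}[Gaussian Noise from Six Observations]\label{thm:six}
Fix $n\ge6$, $\sigma^2>0$ and linked inputs $x,x'$, at which the labels have finite moments of all orders. Suppose that \eqref{eq:krr} is the posterior mean at $x$ and $x'$ for every design of size $n$ in $\{x,x'\}$. Then $P_x$ and $P_{x'}$ are almost surely Gaussian with the same variance. If the labels at these inputs are bounded, they are almost surely zero.
\end{theorem}

\paragraph{Random Designs.}
Continuous input distributions do not produce repeated inputs. Theorems~\ref{thm:main} and~\ref{thm:six} still apply to them, through the following lemma. For the rest of this section, $\X$ is a standard Borel space with a probability measure $\mathbb P_X$, and $k$ is measurable with a separable RKHS.

\begin{lemma}[Almost Every Design]\label{lem:ae}
Let an integrable model be jointly measurable in $x$ and the underlying randomness. There is a set $\X_0$ with $\mathbb P_X(\X_0)=1$ such that the following holds for every $n$. If \eqref{eq:krr} is the posterior mean for $\mathbb P_X^{n+1}$-almost every $(x_1,\dots,x_n,z)$, then it is so for every tuple in $\X_0^{n+1}$.
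\end{lemma}

\paragraph{Uniform Improvement.}
Under Gaussian noise KRR minimizes a Bayes risk, so it cannot be improved at every regression function. The situation for categorical targets is different. Let $e_1,\dots,e_m$ be the one hot vectors. The MCE centered at $\pi\in\R^m$ is
\[
\hat p(z)=\pi+\sum_{i=1}^n\big[(K+n\lambda I)^{-1}\bk(z)\big]_i\,(e_{Y_i}-\pi),
\]
and $\pi=0$ gives the original MCE.

\begin{corollary}[Uniform Improvement of the MCE]\label{cor:improve}
Let $k$ be bounded, and suppose that linked pairs have positive $\mathbb P_X^2$-measure. Fix $n\ge6$, $\lambda>0$ and $\pi\notin\{e_1,\dots,e_m\}$. Let the training inputs and the test input $X$ be independent draws from $\mathbb P_X$. There are an estimator $\tilde p$ and $\epsilon>0$, which may depend on these choices and on $\mathbb P_X$, such that every class probability function $p$ satisfies
\[
\E_p\|\tilde p(X)-p(X)\|^2\le\E_p\|\hat p(X)-p(X)\|^2-\epsilon .
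\]
\end{corollary}

\section{Examples}

\paragraph{Partition kernels.}
Partition $\X$ into cells, and let $k$ equal one within cells and zero across them. Give the cells independent Dirichlet processes with concentration $\sigma^2$ and base measure $P_0$. The identity of Corollary~\ref{cor:cme} then holds for every bounded $g$, with $g_0=P_0(g)$. One cell gives a connected kernel of rank one, and two cells give a disconnected kernel of rank two. Neither hypothesis on the kernel in Theorem~\ref{thm:main} can be dropped.

\paragraph{Student-$t$ processes.}
An inverse gamma $V$ in \eqref{eq:gp} gives Student-$t$ process regression \citep{shah}. When the shape parameter lies in $(1/2,1]$, the labels are integrable and have infinite variance. Theorem~\ref{thm:main} covers this case.

\paragraph{The Laplace kernel on the line.}
Let $s$ be the stationary symmetric Markov process on $\{-1,1\}$ with covariance $k(x,z)=e^{-|x-z|}$. The conditional mean of $s(z)$ given $s(S)$ is an odd function of at most two neighbouring signs. It is therefore linear, and \eqref{eq:kriging} holds. If the probability of a class is $\frac12+\frac14s(x)$, its posterior mean is always of the form $\frac12+\sum_i\alpha_ik(x_i,\cdot)$. Thus Theorem~\ref{thm:representer} needs strong connectedness, and Theorem~\ref{thm:learned} does not extend to every kernel.

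\section{Conclusion and Future Work}

For connected kernels of rank at least two and a fixed positive ridge, the Gaussian interpretation of KRR is the only integrable one, apart from a random scale. In particular, the conjugate models for classes and counts do not extend to such kernels with KRR as their posterior mean.

These results concern exact posterior means. They do not exclude approximate interpretations, nonlinear transformations of the outputs, or reading a penalty as the negative logarithm of a prior density. It remains open to bound the distance of a model from \eqref{eq:gp} by the excess Bayes risk of KRR. We also do not know the smallest sample size in Theorem~\ref{thm:six}, or an explicit estimator and margin for Corollary~\ref{cor:improve}.

{\small
\begin{thebibliography}{}

\bibitem[Arnold et~al., 1999]{arnold}
Arnold, B.~C., Castillo, E., and Sarabia, J.~M. (1999). \emph{Conditional Specification of Statistical Models}. Springer.

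\bibitem[Astfalck et~al., 2024]{astfalck}
Astfalck, L., Bird, C., and Williamson, D. (2024). Generalised Bayes linear inference. arXiv:2405.14145.

\bibitem[Blei and Frazier, 2011]{blei}
Blei, D.~M. and Frazier, P.~I. (2011). Distance dependent Chinese restaurant processes. \emph{Journal of Machine Learning Research}, 12:2461--2488.

\bibitem[Brown and Farrell, 1985]{brown}
Brown, L.~D. and Farrell, R.~H. (1985). All admissible linear estimators of a multivariate Poisson mean. \emph{Annals of Statistics}, 13:282--294.

\bibitem[Bryc and Pluci\'nska, 1985]{bryc}
Bryc, W. and Pluci\'nska, A. (1985). A characterization of infinite Gaussian sequences by conditional moments. \emph{Sankhy\=a A}, 47:166--173.

\bibitem[Chau et~al., 2021]{chau}
Chau, S.~L., Ton, J.-F., Gonz\'alez, J., Teh, Y.~W., and Sejdinovic, D. (2021). BayesIMP: Uncertainty quantification for causal data fusion. In \emph{NeurIPS}.

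\bibitem[Csat\'o and Opper, 2002]{csato}
Csat\'o, L. and Opper, M. (2002). Sparse on-line Gaussian processes. \emph{Neural Computation}, 14:641--668.

\bibitem[Diaconis and Ylvisaker, 1979]{diaconis}
Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Annals of Statistics}, 7:269--281.

\bibitem[Ferguson, 1973]{ferguson}
Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics}, 1:209--230.

\bibitem[Flaxman et~al., 2016]{flaxman}
Flaxman, S., Sejdinovic, D., Cunningham, J.~P., and Filippi, S. (2016). Bayesian learning of kernel embeddings. In \emph{UAI}.

\bibitem[Fortini and Petrone, 2024]{fortini}
Fortini, S. and Petrone, S. (2024). Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.

\bibitem[Goel and DeGroot, 1980]{goel}
Goel, P.~K. and DeGroot, M.~H. (1980). Only normal distributions have linear posterior expectations in linear regression. \emph{Journal of the American Statistical Association}, 75:895--900.

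\bibitem[Gr\"unew\"alder et~al., 2012]{grunewalder}
Gr\"unew\"alder, S., Lever, G., Baldassarre, L., Patterson, S., Gretton, A., and Pontil, M. (2012). Conditional mean embeddings as regressors. In \emph{ICML}.

\bibitem[Hardin, 1982]{hardin}
Hardin, C.~D. (1982). On the linearity of regression. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 61:293--302.

\bibitem[Hsu et~al., 2018]{hsu}
Hsu, K., Nock, R., and Ramos, F. (2018). Hyperparameter learning for conditional kernel mean embeddings with Rademacher complexity bounds. arXiv:1809.00175.

\bibitem[Kimeldorf and Wahba, 1970]{kimeldorf}
Kimeldorf, G.~S. and Wahba, G. (1970). A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. \emph{Annals of Mathematical Statistics}, 41:495--502.

\bibitem[Mansuy and Yor, 2005]{mansuy}
Mansuy, R. and Yor, M. (2005). Harnesses, L\'evy bridges and Monsieur Jourdain. \emph{Stochastic Processes and their Applications}, 115:329--338.

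\bibitem[Pluci\'nska, 1983]{plucinska}
Pluci\'nska, A. (1983). On a stochastic process determined by the conditional expectation and the conditional variance. \emph{Stochastics}, 10:115--129.

\bibitem[Schoenberg, 1938]{schoenberg}
Schoenberg, I.~J. (1938). Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 39:811--841.

\bibitem[Shah et~al., 2014]{shah}
Shah, A., Wilson, A.~G., and Ghahramani, Z. (2014). Student-$t$ processes as alternatives to Gaussian processes. In \emph{AISTATS}.

\bibitem[Song et~al., 2009]{song}
Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. In \emph{ICML}.

\bibitem[Stein, 1986]{stein}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Szab{\l}owski, 1989]{szablowski}
Szab{\l}owski, P.~J. (1989). Can the first two conditional moments identify a mean square differentiable process? \emph{Computers and Mathematics with Applications}, 18:329--348.

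\bibitem[Vershik, 1964]{vershik}
Vershik, A.~M. (1964). Some characteristic properties of Gaussian stochastic processes. \emph{Theory of Probability and its Applications}, 9:353--356.

\bibitem[Yakowitz and Spragins, 1968]{yakowitz}
Yakowitz, S.~J. and Spragins, J.~D. (1968). On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39:209--214.

\bibitem[Zabell, 1982]{zabell}
Zabell, S.~L. (1982). W.~E. Johnson's ``sufficientness'' postulate. \emph{Annals of Statistics}, 10:1090--1099.

\end{thebibliography}}

\appendix

\section{Characterization Theorems for Ridge Regression}

In this section we rewrite the normal equations of KRR as an integration by parts formula for the prior, and then solve that formula. Here and in Appendix~\ref{app:fixed} we divide $k$ by $\sigma^2$ and set the ridge to one, which leaves \eqref{eq:krr} unchanged.

\subsection{Exponential Tilting}

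A \emph{polynomial} is a polynomial expression in finitely many variables $P_x(g)$, with each $g$ bounded and Borel. Define $D_x$ on polynomials by linearity, the product rule, and
\[
D_xP_x(g)=P_x(yg)-f(x)P_x(g),\qquad D_xP_{x'}(g)=0\quad(x'\ne x).
\]
Formally, $D_x$ is the derivative at $t=0$ when $P_x$ is multiplied by $e^{ty}$ and renormalized. No exponential moments are assumed.

\begin{lemma}[Tilting Identity]\label{lem:identity}
If \eqref{eq:krr} is the posterior mean for all designs of size at most $n$, then every polynomial $F$ of degree at most $n$ satisfies
\begin{equation}\label{eq:identity}
\E[f(z)F]=\sum_xk(z,x)\,\E[D_xF].
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\prod_iP_{x_i}(g_i)$. For the design $(x_i)$, the normal equations read
\[
\hat f(z)=\sum_ik(z,x_i)\big(Y_i-\hat f(x_i)\big).
\]
Multiply by $\prod_ig_i(Y_i)$ and take expectations. By hypothesis, $\hat f$ may then be replaced by $f$ throughout. Integrating out the labels given the model gives \eqref{eq:identity}. \qed
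\end{proof}

Index two linked inputs by $1$ and $2$, and let $Q$ be the inverse of their Gram matrix. Then $Q_{11},Q_{22}>0$ and $Q_{12}\neq0$. For polynomials in $P_1$ and $P_2$, equation \eqref{eq:identity} at these two inputs becomes
\begin{equation}\label{eq:two}
\E[D_iF]=\E[Z_iF],\qquad Z_i=Q_{i1}f_1+Q_{i2}f_2,\qquad i=1,2 .
\end{equation}

We next choose coordinates in which tilting is a translation. For a compact interval $A$, let $\mathcal M_A$ be the set of locally finite Borel measures $\nu$ on $\R$ with $\nu(A)=1$, with the $\sigma$-field generated by evaluations. The maps
\[
\tau_t\nu=\frac{e^{ty}\,\nu}{\nu(\one_Ae^{ty})},\qquad t\in\R,
\]
form a measurable flow on $\mathcal M_A$ that preserves null sets.

Enumerate the pairs $(A,B)$ of compact rational intervals with $\max A<\min B$. If a probability measure $P$ is not a point mass, take the first pair with $P(A)P(B)>0$ and put $\bar P=P/P(A)$. The derivative of $t\mapsto\log(\tau_t\bar P)(B)$ is at least $\min B-\max A$. Hence a unique $\vartheta$ satisfies $(\tau_{-\vartheta}\bar P)(B)=1$. With $\nu=\tau_{-\vartheta}\bar P$ we have
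\[
P(dy)=e^{\vartheta y-\Psi_\nu(\vartheta)}\nu(dy).
\]
These coordinates are measurable, and are defined in the same way for all members of $\mathcal M_A$ whose first pair is $(A,B)$. The map $\tau_t$ fixes the pair and $\nu$, and adds $t$ to $\vartheta$. For a point mass we set $\nu=0$.

\begin{lemma}[Conjugacy along Tilting Orbits]\label{lem:orbit}
Let $P$ be a random probability measure on $\R$ with $\E P(|y|)<\infty$ and mean $f$. Let $\mathcal G$ be a $\sigma$-field, let $b$ be integrable and $\mathcal G$-measurable, and let $q>0$. Put $Z=qf-b$. Suppose that
\begin{equation}\label{eq:ibp}
\E[\xi\,DF]=\E[\xi ZF]
\end{equation}
for all polynomials $F$ in $P$ and all bounded $\mathcal G$-measurable $\xi$. Then almost surely:
\begin{enumerate}
\item[(a)] if $P$ is a point mass, then $Z=0$;
\item[(b)] otherwise $I_\nu$ is a nonempty open interval, and given $\mathcal G$ and $\nu$ the coordinate $\vartheta$ has density proportional to $e^{bt-q\Psi_\nu(t)}$ on $I_\nu$.
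\end{enumerate}
\end{lemma}

\begin{proof}
A vector $(P(g_1),\dots,P(g_r))$ stays in a compact box, and $|DP(g)|\le2\|g\|_\infty P(|y|)$. By polynomial approximation in $C^1$, equation \eqref{eq:ibp} extends to continuously differentiable functions of this vector, with $D$ given by the chain rule.

Fix a compact interval $A$ and a bounded Borel $g\ge0$ with bounded support. Let $c$ bound $|y|$ on $A$ and on the support of $g$. Put $L(\nu)=e^{-\nu(g)}$. On the event $\Omega_A=\{P(A)>0\}$, with $\bar P=P/P(A)$, we have
\[
L(\tau_t\bar P)=e^{-R_t},\qquad R_t=\frac{P(ge^{ty})}{P(\one_Ae^{ty})}.
\]
The terms containing $f$ cancel in $DR_t$, so $DR_t=\partial_tR_t$. Moreover $|\partial_tR_t|\le2cR_t$, and therefore $|\partial_te^{-R_t}|\le2c$.

To deal with the denominator, take a smooth $\chi$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\chi_M=\chi(-M^{-1}\log P(A))$, with $\chi_M=0$ off $\Omega_A$. Where $\chi_M\ne0$, the denominator of $R_t$ is at least $e^{-2M-c|t|}$. Thus \eqref{eq:ibp} applies to $F=\chi_Me^{-R_t}$. We also have
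\[
|D\chi_M|\le\|\chi'\|_\infty\,(c+|f|)/M .
\]
Letting $M\to\infty$ by dominated convergence and then integrating in $t$ gives
\begin{equation}\label{eq:flow}
\E\big[\xi\one_{\Omega_A}\big(L(\tau_t\bar P)-L(\bar P)\big)\big]=\int_0^t\E\big[\xi\one_{\Omega_A}Z\,L(\tau_s\bar P)\big]\,ds .
\end{equation}
The functions $e^{-\nu(g)}$ are closed under products, include the constant one, and generate the $\sigma$-field of $\mathcal M_A$. By the monotone class theorem, \eqref{eq:flow} holds for every bounded measurable $L$.

For (a), let $L(\delta_y)=u(y)$ for $y\in A$, with $u$ bounded and Borel, and let $L$ vanish on all other measures. The flow fixes point masses and preserves their complement, so the left side of \eqref{eq:flow} is zero. Hence $\E[\xi u(f)Z;\,P\text{ is a point mass in }A]=0$ for all $\xi$ and $u$. Since $Z$ is a function of $f$ and $b$, it vanishes on this event. Now let $A$ increase to $\R$.

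For (b), fix a pair $(A,B)$. Let $L=u(\vartheta)w(\nu)$ on the measures whose first pair is $(A,B)$, and $L=0$ elsewhere. Here $u\in C_c^1(\R)$ and $w$ is bounded and measurable. Differentiating \eqref{eq:flow} at $t=0$ gives
\[
\E[\xi w(\nu)u'(\vartheta)]=\E[\xi w(\nu)Zu(\vartheta)],
\]
where both expectations are restricted to the event that the first pair is $(A,B)$. Let $\rho$ be the conditional law of $\vartheta$ given $\mathcal G$ and $\nu$. Under this conditioning $Z$ is a $\rho$-integrable function of $\vartheta$. Using a countable dense family of $u$, we find that almost surely $\rho'=-Z\rho$ as distributions on $\R$.

Since $\rho'$ is a finite measure, $\rho$ has a density. Then $\rho'=-Z\rho$ has a density too, so the density of $\rho$ can be taken continuous. It vanishes outside the closure of the interval $I_\nu$, which must therefore have an interior. On the interior $Z=q\Psi_\nu'-b$, so the density equals $Ce^{bt-q\Psi_\nu(t)}$ with $C>0$. At a finite endpoint, continuity forces $\Psi_\nu\to\infty$. By convexity that endpoint is not in $I_\nu$. \qed
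\end{proof}

\begin{proof}[of Theorem~\ref{thm:single}]
After normalization the kernel has the value $\sigma^{-2}$. Necessity follows from Lemmas~\ref{lem:identity} and~\ref{lem:orbit}, with $q=\sigma^2$, $b=0$ and $\mathcal G$ trivial.

Conversely, in a conjugate model the posterior density of $\vartheta$ is proportional to $\exp(t\sum_iY_i-(n+\sigma^2)\Psi_\nu(t))$. It tends to zero at an infinite end of $I_\nu$ because it is integrable and log-concave. It tends to zero at a finite end because $I_\nu$ is open and $\Psi_\nu$ is lower semicontinuous. Its derivative therefore integrates to zero, which gives the stated posterior mean of $f=\Psi_\nu'(\vartheta)$. The same formula holds for $P=\delta_0$, and it is preserved by mixing. \qed
\end{proof}

\subsection{Compatibility of Two Inputs}

The last step of the next proof is the usual comparison of two conditional densities \citep{arnold}.

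\begin{lemma}[Gaussian Noise at Linked Inputs]\label{lem:pair}
If an integrable model satisfies \eqref{eq:two} for all polynomials, then $P_1$ and $P_2$ are almost surely Gaussian with the same variance.
\end{lemma}

\begin{proof}
In \eqref{eq:two} with $i=1$, take $F$ to be a polynomial in $P_1$ times a polynomial in $P_2$. The monotone class theorem gives \eqref{eq:ibp} for $P_1$, with $\mathcal G=\sigma(P_2)$, $q=Q_{11}$ and $b=-Q_{12}f_2$. The same holds with the indices exchanged.

Consider the event that $P_2$ is a point mass and $P_1$ is not. It is determined by $(P_2,\nu_1)$. On it, Lemma~\ref{lem:orbit}(a) gives $f_1=-Q_{22}f_2/Q_{12}$. By part (b), however, $f_1=\Psi_{\nu_1}'(\vartheta_1)$ has a conditional law without atoms given $(P_2,\nu_1)$, because $\Psi_{\nu_1}$ is strictly convex. So this event is null, and so is the event with the indices exchanged. If both measures are point masses, the claim holds with variance zero.

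In the remaining case, condition on $(\nu_1,\nu_2)$ and abbreviate $\Psi_i=\Psi_{\nu_i}$ and $I_i=I_{\nu_i}$. The conditional densities of $\vartheta_1$ given $\vartheta_2=t$, and of $\vartheta_2$ given $\vartheta_1=s$, are proportional to
\[
e^{-Q_{12}\Psi_2'(t)s-Q_{11}\Psi_1(s)}\qquad\text{and}\qquad e^{-Q_{12}\Psi_1'(s)t-Q_{22}\Psi_2(t)} .
\]
Both marginals therefore have positive densities on their intervals. Equate the two resulting expressions for the joint density and take logarithms. Since $Q_{12}\ne0$, the function $\Psi_2'(t)s-\Psi_1'(s)t$ is, almost everywhere on $I_1\times I_2$, a function of $s$ plus a function of $t$. Its mixed second differences vanish almost everywhere, hence everywhere by continuity. Thus $\Psi_1''(s)=\Psi_2''(t)$ for all $s$ and $t$, and both equal one constant. The cumulant generating function $u\mapsto\Psi_i(\vartheta_i+u)-\Psi_i(\vartheta_i)$ of $P_i$ is then quadratic near zero, with this constant as its variance. \qed
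\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Under \eqref{eq:gp}, the posterior mean given $V$ is \eqref{eq:krr}, which does not depend on $V$. This proves sufficiency.

For necessity, we first check that the linked pairs form a connected graph. Connectedness implies that all features $k(x,\cdot)$ are nonzero. The inputs whose features are proportional to a given feature form a proper subset of $\X$, since the rank is at least two. Some edge leaves this subset, and its outer endpoint is linked to every member. Hence every edge that is not a link can be replaced by two links. Lemmas~\ref{lem:identity} and~\ref{lem:pair} now give one random variable $V$ such that $P_x=\mathcal N(f(x),V)$ almost surely for each $x$.

It remains to find the law of $f$. We have $P_x(e^{ity})=e^{itf(x)-Vt^2/2}$ and $D_xP_x(e^{ity})=itVP_x(e^{ity})$. Apply \eqref{eq:identity} to
\[
F=P_{x_1}(e^{isy})\,P_{x_1}(e^{-isy})\prod_jP_{x_j}(e^{it_jy})=e^{i\sum_jt_jf(x_j)}\,e^{-V(s^2+|t|^2/2)} .
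\]
This gives $\E[(f(x_l)-iV(Kt)_l)F]=0$ for every $l$ and every $s\ge1$. By uniqueness of Laplace transforms, the identity holds conditionally on $V$. So the conditional characteristic function $\varphi$ of $(f(x_j))_j$ satisfies $\nabla\varphi(t)=-V\varphi(t)Kt$, first for rational $t$ and then for all $t$ by continuity. Thus $\varphi(t)=e^{-Vt^TKt/2}$. Integrability of the labels gives $\E\sqrt V<\infty$. Undoing the normalization gives \eqref{eq:gp}. \qed
\end{proof}

\begin{proof}[of Corollaries~\ref{cor:affine} and~\ref{cor:cme}]
An affine conditional expectation equals the best affine predictor. The standardized labels of Corollary~\ref{cor:affine} are centered with covariance $K+I$, so this predictor is \eqref{eq:krr} with ridge one, and Theorem~\ref{thm:main} applies.

For Corollary~\ref{cor:cme}, the tower property shows that the real labels $g(Y_i)-g_0(x_i)$ satisfy the hypothesis of Theorem~\ref{thm:main}. They are bounded at each input, so $V=0$ and they vanish. \qed
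\end{proof}

\section{Characterization Theorems for Kernel Expansions}

In this section we reduce the representer property to \eqref{eq:kriging}, and derive a Stein identity by letting one input approach another. The identity for a pair of nearby values is the one used in the method of exchangeable pairs \citep{stein}. Controlling tails through two-sided regressions goes back to \citet{bryc}.

\subsection{Conditional Variances}

Let $k$ be as in Theorem~\ref{thm:representer}, and let $f$ be a square integrable process satisfying \eqref{eq:kriging}. Write $\F_S=\sigma(f(S))$. For $z,w\notin S$, define
\[
\xi_z=\frac{f(z)-\bk(z)^TK^{-1}f(S)}{\sqrt{k_S(z,z)}},\qquad\rho_{zw}=\frac{k_S(z,w)}{\sqrt{k_S(z,z)k_S(w,w)}} .
\]
Adding the point $z$ to the interpolant in \eqref{eq:kriging} gives
\begin{equation}\label{eq:update}
\E[\xi_w\mid\F_{S\cup\{z\}}]=\rho_{zw}\,\xi_z .
\end{equation}
Consequently
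\[
\E[\xi_z\xi_w\mid\F_S]=\rho_{zw}\,\E[\xi_z^2\mid\F_S]=\rho_{zw}\,\E[\xi_w^2\mid\F_S].
\]
By strong connectedness, $v_S:=\E[\xi_z^2\mid\F_S]$ does not depend on $z$.

Taking $S=\emptyset$ shows that $f$ has covariance $v_\emptyset k$. If $v_\emptyset=0$, then $f=0$ and there is nothing to prove. We therefore rescale $f$ so that $v_\emptyset=1$. Let $\mathcal E$ be the linear span of all values of $f$, with the inner product of $L^2$, and let $\mathcal E_S$ be the span of $f(S)$. Each $\eta\in\mathcal E$ orthogonal to $\mathcal E_S$ is a combination of the residuals $\xi_z$. Hence
\begin{equation}\label{eq:var}
\E[\eta^2\mid\F_S]=v_S\,\E\eta^2\qquad(\eta\in\mathcal E,\ \eta\perp\mathcal E_S).
\end{equation}

The next lemma rules out the rare large increments that a jump process would have.

\begin{lemma}[Uniform Integrability of Residuals]\label{lem:ui}
For each finite $S$, the family $\{\xi_z^2:z\notin S\}$ is uniformly integrable.
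\end{lemma}

\begin{proof}
Fix orthonormal $\eta_1,\eta_2\in\mathcal E$ orthogonal to $\mathcal E_S$, and put $U=\eta_1^2+\eta_2^2$. For each $z$, some unit combination of $\eta_1$ and $\eta_2$ is also orthogonal to $\xi_z$. By \eqref{eq:var}, $v_{S\cup\{z\}}\le\E[U\mid\F_{S\cup\{z\}}]$. Chebyshev's inequality then gives
\begin{equation}\label{eq:omega}
\E\big[v_{S\cup\{z\}};\,|\xi_z|>M\big]\le\omega(M):=\sup\{\E[U;A]:\mathbb P(A)\le M^{-2}\},
\end{equation}
and $\omega(M)\downarrow0$ as $M\to\infty$.

Given $z$, choose $w\notin S\cup\{z\}$ so close to $z$ that $\rho=\rho_{zw}\in[1/2,1)$. Let $g(t)=\operatorname{sgn}(t)(|t|-M)_+$. By \eqref{eq:update}, and since $g$ is $1$-Lipschitz and vanishes on $[-M,M]$,
\begin{align*}
(1-\rho)\,\E[\xi_zg(\xi_z)+\xi_wg(\xi_w)]&=\E\big[(\xi_z-\xi_w)(g(\xi_z)-g(\xi_w))\big]\\
&\le\E\big[(\xi_z-\xi_w)^2(\one_{|\xi_z|>M}+\one_{|\xi_w|>M})\big].
\end{align*}
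By \eqref{eq:update} and \eqref{eq:var},
\[
\E[(\xi_z-\xi_w)^2\mid\F_{S\cup\{z\}}]=(1-\rho)^2\xi_z^2+(1-\rho^2)\,v_{S\cup\{z\}},
\]
and likewise with $z$ and $w$ exchanged. Put
\[
T(M)=\sum_{u\in\{z,w\}}\E[\xi_u^2;|\xi_u|>M],\qquad H(M)=M\sum_{u\in\{z,w\}}\E[|\xi_u|;|\xi_u|>M].
\]
Dividing by $1-\rho$ and using \eqref{eq:omega} gives $T-H\le(1-\rho)T+4\omega$. Hence $T\le2H+8\omega$.

Now $\int_0^\infty H(M)\,dM/M=\E\xi_z^2+\E\xi_w^2=2$, and $T$ and $\omega$ are nonincreasing. For $L>1$, averaging over $[L,L^2]$ with respect to $dM/M$ gives
\[
T(L^2)\le\frac{4}{\log L}+8\,\omega(L).
\]
This bound does not depend on $z$, and it tends to zero as $L\to\infty$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:representer}]
Fix a finite set $S$, and observe $r$ labels at each of its points. A kernel expansion on $S$ is the interpolant of its own values on $S$. The hypothesis therefore says that $f(z)-\bk(z)^TK^{-1}f(S)$ has conditional mean zero given these labels. Let $r\to\infty$. By the strong law of large numbers, the labels determine $f(S)$ in the limit. Martingale convergence and the tower property give \eqref{eq:kriging}. Scale mixtures satisfy \eqref{eq:kriging} by conditioning on $V$, so it remains to show that they are its only solutions.

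Normalize $f$ as above. Fix $x\in S$ and put $R=S\setminus\{x\}$. For $z\notin S$, let $A$ and $B$ be the normalized residuals of $f(x)$ and $f(z)$ with respect to $R$, and let $\rho=\E[AB]$. Then
\[
B=\rho A+\sqrt{1-\rho^2}\,\xi_z ,
\]
where $\xi_z$ is the residual with respect to $S$. We have $\rho<1$, and $\rho\to1$ as $z\to x$.

Write $h\in\mathcal E_S$ as $h'+cA$, with $h'\in\mathcal E_R$ and $c=\E[hA]$. Applying \eqref{eq:update} to the set $R$ in both directions gives
\begin{equation}\label{eq:pair}
\frac{\E\big[e^{ih'}(B-A)(e^{icB}-e^{icA})\big]}{2(1-\rho)}=\frac12\,\E\big[e^{ih'}(Be^{icB}+Ae^{icA})\big].
\end{equation}
Let $z\to x$. Since $B\to A$ in $L^2$, the right side tends to $\E[Ae^{ih}]$. On the left side,
\[
\frac{(B-A)^2}{2(1-\rho)}-\xi_z^2\to0\ \text{ in }L^1,\qquad e^{icB}-e^{icA}=(B-A)(ice^{icA}+\epsilon_z),
\]
where $|\epsilon_z|\le\min\{2|c|,c^2|B-A|\}$. Thus $\epsilon_z$ is bounded and tends to zero in probability, and Lemma~\ref{lem:ui} gives $\E[\xi_z^2|\epsilon_z|]\to0$. Since $\E[\xi_z^2\mid\F_S]=v_S$, the left side of \eqref{eq:pair} tends to $ic\,\E[v_Se^{ih}]$. We have proved
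\begin{equation}\label{eq:stein}
\E[Ae^{ih}]=i\,\E[hA]\;\E[v_Se^{ih}].
\end{equation}

As $x$ ranges over $S$, the residuals $A$ are nonzero multiples of the basis dual to $f(S)$. By linearity, \eqref{eq:stein} holds for every $A\in\mathcal E_S$. So the derivative of $h\mapsto\E e^{ih}$ vanishes in all directions orthogonal to $h$, and this function is constant on the spheres of $\mathcal E_S$ when $|S|\ge2$. Since $S$ is arbitrary, $\E e^{ih}=\varphi(\E h^2)$ on the infinite dimensional space $\mathcal E$, for a continuous $\varphi$ with $\varphi(0)=1$.

The theorem of \citet{schoenberg} states that if $\varphi(|t|^2)$ is a characteristic function on $\R^n$ for every $n$, then $\varphi(r)=\E e^{-Vr/2}$ for a random variable $V\ge0$. This identifies the finite dimensional distributions of $f$. \qed
\end{proof}

\subsection{Learned Kernels}

\begin{proof}[of Theorem~\ref{thm:learned}]
Put $f(z)=P_z(\{c\})-g_0(z)$, which is bounded for each $z$. Distinct Gaussian densities are linearly independent \citep{yakowitz}. By analyticity, the functions $k_\theta(x,\cdot)$, indexed by $(\theta,x)$, are linearly independent on $\X$. Fix $\theta$, and let $\Gamma_\theta$ be the linear map on their span that keeps the terms with parameter $\theta$ and deletes the others.

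For data $\mathcal D$, let $M_{\mathcal D}$ be the posterior mean of $f$, and put $N_{\mathcal D}=\Gamma_\theta M_{\mathcal D}$. By hypothesis, $N_{\mathcal D}$ is either $0$ or $M_{\mathcal D}$. If $\mathcal D'$ extends $\mathcal D$, then $M_{\mathcal D}=\E[M_{\mathcal D'}\mid\mathcal D]$. This is a finite sum because the target space is finite. Hence $N_{\mathcal D}=\E[N_{\mathcal D'}\mid\mathcal D]$ as well.

Draw an infinite sequence of labels at each input. Let $\mathcal L_S$ be the $\sigma$-field of all labels at a finite set $S$, and let $\mathcal D(S,r)$ consist of the first $r$ labels at each point of $S$. The bounded martingale $N_{\mathcal D(S,r)}(z)$ has a limit $N_S(z)$ as $r\to\infty$. The limits satisfy
\begin{equation}\label{eq:N}
N_S(z)=\E[N_{S'}(z)\mid\mathcal L_S]\quad(S\subseteq S'),\qquad N_S(z)=\bk_\theta(z)^TK_\theta^{-1}N_S(S).
\end{equation}

For $z\in S$ we have $M_{\mathcal D(S,r)}(z)\to f(z)$, so $N_S(z)\in\{0,f(z)\}$. Define $f_\theta(z)=N_{\{z\}}(z)$. The value $f(z)$ is known given $\mathcal L_{\{z\}}$. Under this conditioning, $N_S(z)$ takes at most the two values $0$ and $f(z)$, and its mean $f_\theta(z)$ is one of them. Therefore $N_S(z)=f_\theta(z)$ whenever $z\in S$. Taking $S'=S\cup\{z\}$ in \eqref{eq:N} now gives, for every $z$,
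\[
\E[f_\theta(z)\mid\mathcal L_S]=N_S(z)=\bk_\theta(z)^TK_\theta^{-1}f_\theta(S).
\]

So $f_\theta$ satisfies \eqref{eq:kriging} for the strongly connected kernel $k_\theta$. By Theorem~\ref{thm:representer} it is a Gaussian scale mixture. It is bounded at each point, so it is zero. Then $N_S=0$, and hence $N_{\mathcal D}=0$ for all data of positive probability. This holds for every $\theta$, so $M_{\mathcal D}=0$ for all such data. Finally, $f(z)=\lim_rM_{\mathcal D(\{z\},r)}(z)=0$. \qed
\end{proof}

\section{Fixed Sample Sizes and Random Designs}\label{app:fixed}

In this section only polynomials of bounded degree are available, so we replace the flow of Lemma~\ref{lem:orbit} by an induction on moments.

\begin{proof}[of Theorem~\ref{thm:six}]
We first pass to smaller designs. Let $\hat f$ be KRR on a design of size $n-1$, and let $d$ be the posterior mean at $z\in\{x,x'\}$ minus $\hat f(z)$. One more label $Y$ at $z$ changes the prediction there to $\hat f(z)+w(Y-\hat f(z))$, where $0\le w<1$ depends only on the design. Taking the conditional expectation given the first $n-1$ labels gives $d=wd$, so $d=0$. By induction, the hypothesis holds at all sizes up to $n$.

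Since all moments are finite, the proof of Lemma~\ref{lem:identity} applies with $g_i(y)=y^{r_i}$. Thus \eqref{eq:two} holds for polynomials of degree at most six in the moments of $P_1$ and $P_2$. Here each moment counts as one variable, whatever its order. The operators $D_1$ and $D_2$ commute, and each raises the degree by at most one.

Let $V_i=\operatorname{Var}(P_i)=D_if_i$. For $F$ of degree at most five,
\[
\E[D_1D_2F]=\E[Z_1D_2F]=\E[Z_1Z_2F]-Q_{12}\,\E[V_2F].
\]
Exchanging the indices gives $\E[(V_1-V_2)F]=0$. Taking $F=V_1-V_2$ shows that $V_1=V_2$ almost surely.

Next, suppose that $F$ and $G$ have degree at most three and that $G=0$ almost surely. Applying \eqref{eq:two} to $FG$ gives
\begin{equation}\label{eq:local}
\E[F\,D_1G]=0 .
\end{equation}
Write $m_r=P_1(y^r)$, and define $G_2=V_1-V_2$ and
\[
G_r=m_r-m_1m_{r-1}-(r-1)V_1m_{r-2}\qquad(r\ge3).
\]
All of these have degree at most three. From $D_1m_r=m_{r+1}-m_1m_r$ we obtain
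\[
D_1G_2=G_3,\qquad D_1G_r=G_{r+1}-m_1G_r-(r-1)m_{r-2}G_3\quad(r\ge3).
\]
If $G_2,\dots,G_r$ vanish almost surely, then \eqref{eq:local} with $G=G_r$ and $F=G_{r+1}$ gives $\E G_{r+1}^2=0$. So every $G_r$ vanishes. This is the recursion for the moments of $\mathcal N(f_1,V_1)$, and a Gaussian law is determined by its moments. The same argument applies to $P_2$.

If the labels are bounded, then $V_1=V_2=0$. Equation \eqref{eq:identity} with $F=f(z)$ gives $\E f(z)^2=k(z,z)\E V_1=0$ at both inputs. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:ae}]
By joint measurability, we may take the $\sigma$-field of the underlying probability space to be countably generated, so that $L^1$ is separable. Let $\mathcal C$ consist of the constant one and the indicators of rational half-lines. The map
\[
\iota(x)=\big(k(x,\cdot),\,(P_x(g),P_x(yg))_{g\in\mathcal C}\big)
\]
is measurable into a separable metric space, namely the product of the RKHS and countably many copies of $L^1$. Let $\X_0$ be the preimage of the support of the law of $\iota(X)$. It has full measure.

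KRR is the posterior mean at $(x_1,\dots,x_n,z)$ exactly when
\[
\E\Big[(f(z)-\hat f(z))\prod_ig_i(Y_i)\Big]=0\qquad\text{for all }g_i\in\mathcal C .
\]
After the labels are integrated out, each term on the left is the expectation of one $L^1$ factor times factors bounded by one. Its coefficient is a continuous function of the Gram matrix. So the left side is continuous in $(\iota(x_1),\dots,\iota(x_n),\iota(z))$. Every neighbourhood of the image of a tuple from $\X_0$ has positive measure, and therefore contains the image of a tuple at which the identity holds. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:improve}]
Let $\mathcal K$ be the set of class probability functions, with the weak* topology of $L^\infty(\mathbb P_X;\R^m)$. It is compact and metrizable. For a bounded measurable $\R^m$-valued function $h$ of the data and the test input, put
\[
\Lambda_h(p)=\E_p\langle p(X)-\hat p(X),h\rangle .
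\]
This is a finite sum of integrals of bounded kernels against products of coordinates of $p$ in separate variables. Approximating the kernels in $L^1$ by sums of product functions shows that $\Lambda_h$ is continuous on $\mathcal K$.

Suppose that the linear space of all $\Lambda_h$ contains no strictly positive function. By the Hahn--Banach and Riesz theorems, some probability measure on $\mathcal K$ annihilates every $\Lambda_h$. Represent each $p$ by the limit of its averages over a fixed generating sequence of refining finite partitions, using a fixed probability vector where the limit does not exist. This defines a jointly measurable model whose posterior mean is $\hat p$ for almost every design and test input.

Apply Lemma~\ref{lem:ae} to the real labels $\one_{Y=c}-\pi_c$ for each class $c$. The intersection of the resulting sets has full measure, so it contains a linked pair. At these inputs Theorem~\ref{thm:six} gives $e_Y=\pi$ almost surely, contrary to the choice of $\pi$.

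Hence some $h$ with $\|h\|\le1$ pointwise satisfies $\Lambda_h\ge\delta>0$ on $\mathcal K$. For every $p$, the estimator $\tilde p=\hat p+\delta h$ lowers the risk by at least $2\delta\Lambda_h(p)-\delta^2\ge\delta^2$. \qed
\end{proof}

\end{document}
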